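\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage{hyperref}

\def\Tr{\operatorname{Tr}}
\def\>{\rangle}
\def\<{\langle}
\def\id{\mathsf{id}}
\def\mA{\mathcal{A}}
\def\mD{\mathcal{D}}
\def\mE{\mathcal{E}}
\def\mK{\mathcal{K}}
\def\mL{\mathcal{L}}
\def\mN{\mathcal{N}}
\def\mT{\mathcal{T}}
\def\sH{\mathcal{H}}
\def\bL{\mathbf{L}}
\def\bR{\mathbf{R}}
\def\one{\mathds{1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\defeq}{\stackrel{\textup{\tiny def}}{=}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Less noisy channels, many-copy degradability,\\ and second-order statistical morphisms}
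\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel can be less noisy than another without being degradable into it. We show that, for finite alphabets and dimensions, this gap closes when the degrading map acts on many copies and is allowed a vanishing error. A classical channel is less noisy than another if and only if, for each unknown input distribution, $n$ copies of its output can be turned asymptotically into $n$ copies of the output of the other. The same holds for quantum channels and von Neumann entropy, provided that arbitrary ancillas are included on both sides of the equivalence. If the second channel has only full-rank outputs (and the ancilla, in the quantum case, is slightly depolarized), the inputs can be arbitrary and even entangled: the entropic ordering is then equivalent to asymptotic degradability in diamond norm, up to a random permutation of the outputs. For classical channels with zero entries, we determine exactly when the conversion can be made uniform in the input distribution.
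\end{abstract}

\section{Introduction}

Suppose that one channel conveys at least as much Shannon information as another, whatever message is encoded. Can the first be used to simulate the second? The data-processing inequality gives the opposite implication, but K\"orner and Marton~\cite{KM} showed that the answer is no: `less noisy' does not imply `degradable.' Buscemi~\cite{Bus16,Bus18} restored the equivalence by changing the entropy, from $H$ to $H_{\min}$, and by adding an ancilla in the quantum case. For von Neumann entropy, not even ancillas are enough, as the example of Zhu and Wang shows~\cite{ZW}. This leaves open which kind of simulation, if any, the Shannon and von Neumann entropies characterize.

Here we answer this question. The entropy is kept as it is, and the degrading map is allowed to act on $n$ outputs at once, with an error that vanishes as $n\to\infty$. All alphabets and dimensions are finite. The main results are the following.
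\begin{itemize}
\item A classical channel $W$ is less noisy than $V$ if and only if there are post-processings which, for each input distribution $P$, asymptotically turn $(WP)^{\otimes n}$ into $(VP)^{\otimes n}$. If $V$ has no zero entries, this holds if and only if $W^{\otimes n}$ can be asymptotically degraded into $V^{\otimes n}$ \emph{followed by a random permutation of the outputs}, uniformly over all input strings (Corollary~\ref{coro:classical}).
\item For arbitrary classical channels, the conversion can be made uniform in $P$ if and only if $W$ is less noisy than $V$ and, for each input letter, a certain coarse-graining of $W$ is exactly degradable into the corresponding coarse-graining of $V$ (Theorem~\ref{thm:classical}).
\item A quantum channel $\mN$ is less noisy than $\mN'$ with every ancilla if and only if, with every ancilla, $n$ copies of its output can be asymptotically turned into $n$ copies of the output of $\mN'$, for each input state. No assumption on the channels is needed. If $\mN'$ has only full-rank outputs, this is also equivalent to asymptotic degradability in diamond norm, up to a permutation, with every depolarized ancilla (Theorem~\ref{thm:quantum}).
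\end{itemize}
For example, a binary erasure channel with erasure probability $e$ is degradable into a binary symmetric channel with crossover probability $0<q\le1/2$ exactly when $e\le2q$, and is less noisy exactly when $e\le4q(1-q)$~\cite{EGK}. The second inequality is therefore the exact condition for asymptotic degradability up to a permutation.

The role played by statistical morphisms in~\cite{Bus16} is taken here by \emph{second-order morphisms}: linear maps, not necessarily positive, that preserve expectation values and do not increase second moments. The key step is that such a map agrees to first order with a completely positive map acting on a \emph{purification} of the output. Since many copies of a state can be purified by a channel~\cite{TWZ,GML}, this leads to a physical protocol.

Several earlier works are close to ours. The description of the classical less noisy ordering by concavity and by $\chi^2$-divergence is due to van Dijk~\cite{vD} and to Makur and Polyanskiy~\cite{MP}. That Fisher information governs the comparison of regular classical models on many copies is a principle of Le Cam's theory~\cite{LeCam}, and the first half of Corollary~\ref{coro:classical} is what that theory leads one to expect. A quantum counterpart for nondegenerate spectra is given in~\cite{KG}. Yamaguchi and Tajima~\cite{YT} recently showed that the family of metrics used below determines the conversion rates between orbits of compact Lie groups, as well as the convertibility of Gaussian shift models; see also~\cite{KaM} for qubits. Lemma~\ref{lemma:duality} is close in content to their Gaussian criterion. The outputs of a channel, however, have varying spectrum and rank, and our quantum proofs use no Gaussian limit. Second-order morphisms are a state-dependent version of the variance-dominating lifts of~\cite{ZW}, which were used there and in~\cite{Hirche} as a sufficient condition for the entropic ordering. Channels with randomly permuted outputs have been studied from the viewpoint of coding in~\cite{Makur}.

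Section~\ref{sec:notation} fixes the notation and defines the orderings. Section~\ref{sec:general} introduces second-order morphisms and proves the basic equivalence. Section~\ref{sec:arbitrary} passes from identical inputs to arbitrary ones, and Subsection~\ref{sec:classical} treats classical channels. Section~\ref{sec:quantum} deals with the fully quantum case, and Section~\ref{sec:concl} lists what remains open. Conversion rates other than one are discussed in Appendix~\ref{app:rates}.

\section{Notations and definitions}\label{sec:notation}

Every alphabet is finite and every Hilbert space has finite dimension.
\begin{itemize}
\item $\op{L}(\sH)$ and $\op{S}(\sH)$ denote the \textbf{linear operators} and the \textbf{states} on $\sH$. We write $d_Q=\dim\sH_Q$ and $\<X,Y\>=\Tr[X^\dag Y]$. For a unit vector $|\psi\>$, we write $\psi=|\psi\>\<\psi|$.
\item A \textbf{channel} is a completely positive trace-preserving (CPTP) map. A linear map $\mL$ is \textbf{Hermitian} if $\mL(X^\dag)=\mL(X)^\dag$. Its adjoint with respect to $\<\cdot,\cdot\>$ is $\mL^*$.
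\item We compare channels $\mN:\op{L}(\sH_Q)\to\op{L}(\sH_R)$ and $\mN':\op{L}(\sH_Q)\to\op{L}(\sH_S)$. The output space of a channel being compared is always taken to be the support of the image of $\one$. This changes none of the orderings below, and ensures that $\mN(\rho)>0$ whenever $\rho>0$. A channel is \textbf{faithful} if it maps every state to a positive definite one.
\item A \textbf{classical channel} $W(y|x)$ is identified with $X\mapsto\sum_{x,y}W(y|x)\<x|X|x\>\,|y\>\<y|$.
\item For $0<a<1$, the \textbf{erased version} of a map $\mN$ is $\mN_a(X)\defeq a\mN(X)\oplus(1-a)\Tr[X]$.
\item $\Pi_n$ is the channel that applies a \textbf{uniformly random permutation} to $n$ systems.
\item $\bL_\sigma$ and $\bR_\sigma$ denote left and right multiplication by $\sigma$. For $s>0$ we put
\[
\|Y\|^2_{\sigma,s}\defeq\<Y,(\bL_\sigma+s\bR_\sigma)Y\>=\Tr[\sigma YY^\dag]+s\Tr[\sigma Y^\dag Y].
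\]
For $\sigma>0$, the square of the dual norm is the \textbf{monotone metric}~\cite{LR}
\begin{equation}\label{eq:gamma}
\gamma^s_\sigma(X)\defeq\<X,(\bL_\sigma+s\bR_\sigma)^{-1}X\>=\max_Y\big\{2\operatorname{Re}\<Y,X\>-\|Y\|_{\sigma,s}^2\big\}.
\end{equation}
The operators $X$ and $Y$ need not be Hermitian. If $\sigma$ is a state and $\Tr X=0$, then
\begin{equation}\label{eq:traceless}
\gamma^s_\sigma(X+z\sigma)=\gamma^s_\sigma(X)+|z|^2/(1+s),\qquad z\in\mathbb{C}.
\end{equation}
\end{itemize}
We use three known facts.
\begin{itemize}
\item \textbf{Symmetric subspace}~\cite{Harrow}. The symmetric subspace of $(\mathbb{C}^D)^{\otimes n}$ has dimension $D[n]=\binom{n+D-1}{n}$ and projector $P_n=D[n]\int\psi^{\otimes n}d\psi$, where $d\psi$ is the uniform probability measure. For $D\ge2$ and fixed $\phi$, the variable $x=1-|\<\phi|\psi\>|^2$ has density $(D-1)x^{D-2}$.
\item \textbf{Random purification}~\cite{TWZ,GML}. Let $\sH_{R'}\cong\sH_R$. For each $n$ there is a channel that maps $\sigma^{\otimes n}$, for every $\sigma\in\op{S}(\sH_R)$, to the average of $\psi^{\otimes n}$ over the purifications $|\psi\>\in\sH_R\otimes\sH_{R'}$ of $\sigma$.
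\item \textbf{Cloning}~\cite{Werner}. For $m\le n$ there is a channel that maps $\psi^{\otimes m}$ to $\frac{D[m]}{D[n]}P_n(\psi^{\otimes m}\otimes\one)P_n$. This state has $|\psi\>^{\otimes n}$ as an eigenvector, with eigenvalue $D[m]/D[n]\ge(m/n)^{D-1}$. It is therefore within $2D(n-m)/n$ of $\psi^{\otimes n}$ in trace norm. By purifying first, one clones mixed states of dimension $d$ with error at most $2d^2(n-m)/n$.
\end{itemize}

\subsection{`Less noisy' and `asymptotically degradable' channels}

\begin{definition}[\cite{KM,Bus16,HRS}]
The channel $\mN$ is \emph{degradable} into $\mN'$ if $\mN'=\mT\circ\mN$ for some channel $\mT$. It is \emph{less noisy} than $\mN'$ if $H(U|R)\le H(U|S)$ whenever a discrete random variable $U$ is encoded into states of $Q$. It is \emph{completely less noisy} than $\mN'$ if $\id_A\otimes\mN$ is less noisy than $\id_A\otimes\mN'$ for every ancilla $A$.
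\end{definition}

The less noisy condition says that $\rho\mapsto H(\mN(\rho))-H(\mN'(\rho))$ is concave. In natural units, the second derivative of $-H$ at $\sigma$ in the direction $X$ is
\[
\beta_\sigma(X)=\sum_{i,j}|X_{ij}|^2\,\frac{\ln\sigma_i-\ln\sigma_j}{\sigma_i-\sigma_j}=\int_0^\infty\gamma^s_\sigma(X)\,\frac{ds}{1+s},
\]
where the matrix elements refer to an eigenbasis of $\sigma$. Hence $\mN$ is less noisy than $\mN'$ if and only if
\begin{equation}\label{eq:bkm}
\beta_{\mN(\rho)}(\mN(X))\ge\beta_{\mN'(\rho)}(\mN'(X))\qquad\text{for all $\rho>0$ and all traceless $X=X^\dag$.}
\end{equation}
By homogeneity, $\rho$ need not be normalized here.

\begin{definition}[Asymptotic degradability]\label{def:asymptotic}
The channel $\mN$ is \emph{many-copy degradable} into $\mN'$ if there are channels $\mT_n$ such that, for each $\rho\in\op{S}(\sH_Q)$,
\[
e_n(\rho)\defeq\big\|\mT_n(\mN(\rho)^{\otimes n})-\mN'(\rho)^{\otimes n}\big\|_1\to0 .
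\]
It is \emph{uniformly many-copy degradable} into $\mN'$ if $\epsilon_n(\mN,\mN')\defeq\min_{\mT_n}\max_\rho e_n(\rho)\to0$. It is \emph{degradable up to a permutation} into $\mN'$ if
\[
\delta_n(\mN,\mN')\defeq\min_{\mT_n}\big\|\mT_n\circ\mN^{\otimes n}-\Pi_n\circ\mN'^{\otimes n}\big\|_\diamond\to0 .
\]
\end{definition}

The maps $\mT_n$ do not depend on the input. Each of the three conditions implies the preceding one, since $\epsilon_n\le\delta_n$. Both $\epsilon_n$ and $\delta_n$ obey the triangle inequality; for $\delta_n$ one uses $\Pi_n\circ\mN^{\otimes n}=\mN^{\otimes n}\circ\Pi_n$. By cloning the outputs that were not erased, one finds
\begin{equation}\label{eq:refill}
\epsilon_n(\mN'_a,\mN')\le2d_S^2(1-a).
\end{equation}
For classical channels, $\mT_n$ can be taken classical, and the diamond norm is the largest $\ell_1$ distance over all input strings.

\section{Second-order morphisms and a fundamental equivalence relation}\label{sec:general}

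\begin{definition}[Second-order morphisms]
A Hermitian trace-preserving linear map $\mL:\op{L}(\sH_R)\to\op{L}(\sH_S)$ is a \emph{second-order morphism of $\mN$ at} $\rho\in\op{S}(\sH_Q)$ if
\begin{equation}\label{eq:morphism}
\Tr\big[\mN(\rho)\,\mL^*(Y)^\dag\mL^*(Y)\big]\le\Tr\big[(\mL\circ\mN)(\rho)\,Y^\dag Y\big]\qquad\text{for all }Y\in\op{L}(\sH_S).
\end{equation}
\end{definition}

Every channel satisfies~\eqref{eq:morphism}, by the Schwarz inequality. The definition asks for that inequality only in expectation, and in a single state.

\begin{proposition}\label{prop:main}
For any two channels $\mN$ and $\mN'$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\gamma^s_{\mN(\rho)}(\mN(X))\ge\gamma^s_{\mN'(\rho)}(\mN'(X))$ for all states $\rho>0$, all $X\in\op{L}(\sH_Q)$, and all $s>0$;
\item for each state $\rho$ there is a second-order morphism $\mL$ of $\mN$ at $\rho$ with $\mN'=\mL\circ\mN$;
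\item $\mN$ is many-copy degradable into $\mN'$.
\end{enumerate}
These conditions imply that $\mN$ is less noisy than $\mN'$.
\end{proposition}

The proof is preceded by three lemmas.

\begin{lemma}\label{lemma:duality}
In Proposition~\ref{prop:main}, point (i) implies point (ii).
\end{lemma}

\begin{proof}
Suppose first that $\rho>0$, and put $\sigma=\mN(\rho)$, $\tau=\mN'(\rho)$. Call a linear map $J:\op{L}(\sH_S)\to\op{L}(\sH_R)$ a \emph{lift} if $\mN^*\circ J=\mN'^*$. Lifts exist, because (i) gives $\ker\mN\subseteq\ker\mN'$. Consider the self-adjoint operators
\[
\Delta_1(J)=J^*\bL_\sigma J-\bL_\tau,\qquad\Delta_2(J)=J^*\bR_\sigma J-\bR_\tau
\]
on the Hilbert space $\op{L}(\sH_S)$. We claim that both are negative semidefinite for some lift.

Consider the set of pairs $(B_1,B_2)$ such that $B_1\ge\Delta_1(J)$ and $B_2\ge\Delta_2(J)$ for some lift $J$. It is convex, because the $\Delta_i$ are operator convex in $J$. It is closed, because $\sigma>0$ forces $J$ to stay bounded when $B_1$ does. If it did not contain $(0,0)$, separation would give $M_1,M_2\ge0$ and $c>0$ with
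\begin{equation}\label{eq:separation}
\Tr[M_1\Delta_1(J)]+\Tr[M_2\Delta_2(J)]\ge c\qquad\text{for all lifts }J.
\end{equation}
As the $\Delta_i$ are bounded below, we may assume $M_1,M_2>0$ after decreasing $c$. Diagonalizing $M_1^{-1/2}M_2M_1^{-1/2}$, we find a basis $\{Y_j\}$ of $\op{L}(\sH_S)$ and numbers $s_j>0$ with $M_1=\sum_j|Y_j\>\<Y_j|$ and $M_2=\sum_js_j|Y_j\>\<Y_j|$. The left-hand side of~\eqref{eq:separation} is then
\[
\sum_j\big(\|J(Y_j)\|^2_{\sigma,s_j}-\|Y_j\|^2_{\tau,s_j}\big).
\]
By (i), $|\<Y_j,\mN'(X)\>|^2\le\|Y_j\|_{\tau,s_j}^2\,\gamma^{s_j}_\sigma(\mN(X))$ for all $X$. By the Riesz theorem there is thus a $G_j$ with $\<G_j,\mN(X)\>=\<Y_j,\mN'(X)\>$ for all $X$, and $\|G_j\|_{\sigma,s_j}\le\|Y_j\|_{\tau,s_j}$. The lift $J(Y_j)=G_j$ violates~\eqref{eq:separation}, which proves the claim.

If $J$ is as claimed, so is $Y\mapsto J(Y^\dag)^\dag$, with the two inequalities exchanged. By averaging, we may take $J$ Hermitian. The operator $G=J(\one)$ has $\Tr[\sigma G]=1$ and $\Tr[\sigma G^2]\le1$, so that $G=\one$. Hence $\mL=J^*$ is the required morphism.

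For a singular $\rho$, let $J_t$ be the map just obtained for $\rho_t=(1-t)\rho+t\one/d_Q$. Then
\[
(1-t)\big\|J_t(Y)\mN(\rho)^{1/2}\big\|_2^2\le\Tr[\mN'(\rho_t)Y^\dag Y].
\]
As $J$ ranges over the Hermitian unital lifts, the maps $Y\mapsto J(Y)\mN(\rho)^{1/2}$ form a finite-dimensional real affine space, which is closed. Those given by $J_t$ stay bounded as $t\to0$. Any limit point therefore comes from a Hermitian unital lift, whose adjoint satisfies~\eqref{eq:morphism}.
\end{proof}

For $0<\lambda\le1$, let $\mK_\lambda$ be the set of input states $\rho$ with the following two properties. First, the nonzero eigenvalues of $\mN'(\rho)$ are at least $\lambda$. Second, there is a second-order morphism $\mL$ of $\mN$ at $\rho$ with $\mN'=\mL\circ\mN$ and $\|\mL^*(Y)\|_\infty\le\lambda^{-1}\|Y\|_\infty$ for all $Y$.

The next lemma turns a morphism into a channel. We write $\theta(\psi,\phi)=\frac12\|\psi-\phi\|_1=(1-|\<\psi|\phi\>|^2)^{1/2}$.

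\begin{lemma}\label{lemma:extension}
Let $\rho_0\in\mK_\lambda$, and let $|\psi_0\>\in\sH_R\otimes\sH_{R'}$ purify $\mN(\rho_0)$. There is a channel $\mA$ from $RR'$ to $S$ such that, for every $\rho\in\mK_\lambda$, every purification $\psi$ of $\mN(\rho)$, and every $n$,
\[
\big\|\mA(\psi)^{\otimes n}-\mN'(\rho)^{\otimes n}\big\|_1\le128\,\lambda^{-4}\sqrt n\;\theta(\psi,\psi_0)^2 .
\]
\end{lemma}

\begin{proof}
Put $\tau_0=\mN'(\rho_0)$, $\tau=\mN'(\rho)$, $\theta=\theta(\psi,\psi_0)$, and let $\mL$ be the morphism at $\rho_0$. Let $|\phi_0\>\in\sH_S\otimes\sH_{S'}$ purify $\tau_0$, with $d_{S'}=\operatorname{rank}\tau_0$. Every vector of $\sH_S\otimes\sH_{S'}$ has the form $(Y\otimes\one)|\phi_0\>$, and Eq.~\eqref{eq:morphism} says exactly that
\[
K:\ (Y\otimes\one)|\phi_0\>\longmapsto(\mL^*(Y)\otimes\one)|\psi_0\>
\]
is a well-defined linear contraction. Since $K|\phi_0\>=|\psi_0\>$, we also have $K^\dag|\psi_0\>=|\phi_0\>$. Define the channel
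\[
\mA(Z)\defeq\Tr_{S'}[K^\dag ZK]+\Tr[(\one-KK^\dag)Z]\,\tau_0 .
\]
It satisfies $\mA^*(Y)|\psi_0\>=K(Y\otimes\one)|\phi_0\>=(\mL^*(Y)\otimes\one)|\psi_0\>$. For Hermitian $Y$, the operator $E=\mA^*(Y)-\mL^*(Y)\otimes\one$ is thus Hermitian and annihilates $|\psi_0\>$. It follows that
\[
\big|\Tr[Y(\mA(\psi)-\tau)]\big|=|\<\psi|E|\psi\>|\le\|E\|_\infty\,\theta^2 .
\]
Using also $\tau-\tau_0=\mL(\Tr_{R'}[\psi-\psi_0])$, we obtain
\begin{equation}\label{eq:first-order}
\|\mA(\psi)-\tau\|_1\le2\theta^2/\lambda,\qquad\|\tau-\tau_0\|_1\le2\theta/\lambda .
\end{equation}

The lemma is trivial for $\theta>\lambda^2/8$, so let $\theta\le\lambda^2/8$. By~\eqref{eq:first-order} and Weyl's inequality, $\tau$ and $\tau_0$ have the same rank. Write $\mA(\psi)=(1-q)\omega+q\tau_0$, where $q=\<\psi|(\one-KK^\dag)|\psi\>\le\theta^2$ and $\omega$ is the marginal of a pure state on $SS'$. Then $\operatorname{rank}\omega\le\operatorname{rank}\tau$ and $\|\omega-\tau\|_1\le4\theta^2/\lambda\le\lambda/2$. Hence the nonzero eigenvalues of $\omega$ are at least $\lambda/2$.

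If two states $\alpha,\alpha'$ have all nonzero eigenvalues at least $\lambda/2$, an expansion in their eigenbases gives
\[
1-\Tr\big[\sqrt\alpha\sqrt{\alpha'}\big]=\tfrac12\big\|\sqrt\alpha-\sqrt{\alpha'}\big\|_2^2\le\lambda^{-1}\|\alpha-\alpha'\|_2^2 .
\]
Let $f=\Tr[\sqrt{\mA(\psi)}\sqrt\tau]$. By operator concavity of the square root,
\[
1-f\le\lambda^{-1}\big(\|\omega-\tau\|_1^2+q\|\tau_0-\tau\|_1^2\big)\le20\,\theta^4/\lambda^3 .
\]
Since $f\le\|\sqrt{\mA(\psi)}\sqrt\tau\|_1$, the Fuchs--van de Graaf inequality bounds the distance in the statement by $2\sqrt{1-f^{2n}}\le2\sqrt{40n}\,\theta^2\lambda^{-3/2}$.
\end{proof}

The protocol below estimates the state on a few copies and then acts on the others one at a time. For pure states this strategy appears in~\cite{YMST}. Random purification was used to reduce mixed-state estimation to pure-state estimation in~\cite{PSTW}.

\begin{lemma}\label{lemma:protocol}
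For all $\lambda$ and $n$ there is a channel $\mT_n$ such that $e_n(\rho)\le c\,d_R^2\,\lambda^{-4}n^{-1/4}$ for all $\rho\in\mK_\lambda$, where $c$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $D=d_R^2$ and $k=\lceil n^{3/4}\rceil$. Fix a finite $k^{-1/2}$-net, for the distance $\theta$, inside the set of purifications of states in $\mN(\mK_\lambda)$. The channel $\mT_n$ consists of four steps.
\begin{enumerate}
\item Apply random purification. By convexity, it suffices to follow each term $\psi^{\otimes n}$ of the resulting mixture.
\item Clone to $n+k$ copies, with error at most $2Dk/n$.
\item Measure $k$ copies with the POVM $D[k]\chi^{\otimes k}d\chi$, and let $\psi_0$ be a point of the net closest to the outcome $\chi$.
\item Apply to each of the other $n$ copies the channel $\mA$ that Lemma~\ref{lemma:extension} associates with $\psi_0$.
\end{enumerate}
On the state $\psi^{\otimes(n+k)}$, the mean of $\theta(\chi,\psi)^2$ is $1-D[k]/D[k+1]\le D/k$. Moreover, $\theta(\psi_0,\psi)\le2\theta(\chi,\psi)+k^{-1/2}$. Therefore
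\[
e_n(\rho)\le\frac{2Dk}{n}+128\,\lambda^{-4}\sqrt n\;\frac{8D+2}{k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Point (i) implies~\eqref{eq:bkm} by integration over $s$, and it implies (ii) by Lemma~\ref{lemma:duality}. If (ii) holds, each state belongs to $\mK_\lambda$ for all small $\lambda$. Lemma~\ref{lemma:protocol} with $\lambda=n^{-1/32}$ then gives (iii).

Now assume (iii). By~\eqref{eq:traceless}, it suffices to prove (i) for $X=X_1+iX_2$ with $X_1,X_2$ Hermitian and traceless. Fix such an $X$, a number $s>0$, and a closed ball $\set{B}$ of positive definite states. Below, $c$ denotes constants depending only on these data and on the two channels. For $\rho\in\set{B}$ put $\sigma=\mN(\rho)$, $\tau=\mN'(\rho)$, and
\[
\dot\rho_n(X)=n^{-1/2}\sum_{j=1}^n\rho^{\otimes(j-1)}\otimes X\otimes\rho^{\otimes(n-j)} .
\]
Let $\dot\sigma_n$ and $\dot\tau_n$ be the images of $\dot\rho_n(X)$ under $\mN^{\otimes n}$ and $\mN'^{\otimes n}$.

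The $2^n$ terms in the expansion of $(\rho+tX_l/\sqrt n)^{\otimes n}$ are orthogonal for the quadratic form $\Tr[Z^\dag(\rho^{\otimes n})^{-1}Z]$, and this form dominates $\|Z\|_1^2$. With $v=\Tr[X_l\rho^{-1}X_l]$ and $0<t\le1$, this gives
\[
\big\|(\rho+tX_l/\sqrt n)^{\otimes n}-\rho^{\otimes n}-t\dot\rho_n(X_l)\big\|_1^2\le e^{t^2v}-1-t^2v\le ct^4 .
\]
Consequently, for large $n$,
\[
\|\mT_n(\dot\sigma_n)-\dot\tau_n\|_1\le r_{n,t}(\rho)\defeq ct+t^{-1}\sum_{l=1,2}\big[e_n(\rho+tX_l/\sqrt n)+e_n(\rho)\big].
\]

Let $Y=(\bL_\tau+s\bR_\tau)^{-1}\mN'(X)$, so that $\Tr[\tau Y]=0$. Let $F=n^{-1/2}\sum_jY_j$, where $Y_j$ is $Y$ acting on the $j$th system. Then $F$ attains the maximum in~\eqref{eq:gamma} for the pair $(\tau^{\otimes n},\dot\tau_n)$, and this maximum equals $\gamma^s_\tau(\mN'(X))$. In the same way, $\gamma^s_{\sigma^{\otimes n}}(\dot\sigma_n)=\gamma^s_\sigma(\mN(X))$.

The real and imaginary parts of $F$ have fourth moments at most $3\|Y\|_\infty^4$ in the state $\tau^{\otimes n}$. Clipping their spectra to $[-M,M]$ gives an operator $\tilde F$ with $\|\tilde F\|_\infty\le2M$ and $\|F-\tilde F\|^2_{\tau^{\otimes n},s}\le c/M^2$. The latter quantity is exactly the loss in~\eqref{eq:gamma} when $F$ is replaced by $\tilde F$. Hence
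\begin{align*}
\gamma^s_\tau(\mN'(X))-c/M^2&\le2\operatorname{Re}\<\tilde F,\dot\tau_n\>-\|\tilde F\|^2_{\tau^{\otimes n},s}\\
&\le2\operatorname{Re}\<\tilde F,\mT_n(\dot\sigma_n)\>-\|\tilde F\|^2_{\mT_n(\sigma^{\otimes n}),s}+cMr_{n,t}(\rho)+cM^2e_n(\rho)\\
&\le\gamma^s_\sigma(\mN(X))+cMr_{n,t}(\rho)+cM^2e_n(\rho).
\end{align*}
The last step uses the Schwarz inequality for $\mT_n^*$, and then~\eqref{eq:gamma} with the test operator $\mT^*_n(\tilde F)$.

By dominated convergence, the Lebesgue integral of $e_n$ over $\op{S}(\sH_Q)$ tends to zero. By translation invariance, so does the integral of $e_n(\rho+tX_l/\sqrt n)$ over $\set{B}$. We integrate the last display over $\set{B}$, and let $n\to\infty$, then $t\to0$, then $M\to\infty$. This shows that the continuous function $\gamma^s_\tau(\mN'(X))-\gamma^s_\sigma(\mN(X))$ of $\rho$ has nonpositive integral over every ball, which is (i).
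\end{proof}

\section{First extension result: arbitrary inputs and the classical case}\label{sec:arbitrary}

The usual ways of passing from identical inputs to arbitrary ones are too costly here. The standard de Finetti theorem~\cite{CKMR} keeps only $o(n)$ of the systems. The postselection technique~\cite{CKR} multiplies the error by a power of $n$. We use the same coherent-state expansion as those works, and obtain a bound independent of $n$ for channels of the following kind.

\begin{definition}[Scrambling channels]
For $0<p<1$, a channel $\mN$ is \emph{$p$-scrambling} if $\|\mN(X)\|_1\le(1-p)\|X\|_1+p|\Tr X|$ for all $X\in\op{L}(\sH_Q)$. It is \emph{scrambling} if this holds for some $p$.
\end{definition}

\begin{remark}\label{rem:scrambling}
The property survives decreasing $p$ and post-processing by a channel. Every erased channel $\mN_a$ is $(1-a)$-scrambling.

Faithful channels are scrambling. Indeed, for small $p$ we have $\mN=(1-p)\mN_0+p\Tr[\cdot]\one/d_R$ with $\mN_0$ positive and trace-preserving, and such maps contract the trace norm by the Russo--Dye theorem.

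A classical channel $V$ is scrambling if any two inputs share a possible output, that is, if $\kappa=\min_{x,x'}\sum_zV(z|x)V(z|x')>0$. Indeed, let $\xi$ be a complex vector with $\|\xi\|_1=1$, and let $|\xi|$ be the vector of its moduli. Then
\[
1-\|V\xi\|_1\ge\frac12\sum_z\big[(V|\xi|)_z^2-|(V\xi)_z|^2\big]\ge\frac\kappa2\sum_{x,x'}\big[|\xi_x\xi_{x'}|-\operatorname{Re}\xi_x\bar\xi_{x'}\big]\ge\frac\kappa2\Big(1-\Big|\sum_x\xi_x\Big|\Big).
\]
\end{remark}

\begin{lemma}\label{lemma:definetti}
Let $\mN$ and $\mN'$ be $p$-scrambling, and let $n\ge D=d_Q^2$. If $\epsilon_n(\mN,\mN')\le\epsilon$ and $e^{-n}\le\epsilon\le1$, then
\[
\delta_n(\mN,\mN')\le2\,(8/p)^D\,\epsilon^{p/12}.
\]
\end{lemma}

\begin{proof}
We may assume $d_Q\ge2$. Let $\mT_n$ attain $\epsilon_n$, let $\sH_{Q'}\cong\sH_Q$, and define
\[
\Phi=\tfrac12(\mT_n\circ\mN^{\otimes n}-\mN'^{\otimes n})\circ\Tr_{Q'^n}.
\]
Then $\|\Phi(Z)\|_1\le\|Z\|_1$ for all $Z$, and $\|\Phi(\psi^{\otimes n})\|_1\le\epsilon$ for all pure states $\psi$ of $QQ'$. Given unit vectors $|\psi\>,|\phi\>$, put $w=|\<\phi|\psi\>|$, $x=1-w^2$, and $b(\psi,\phi)=\|\Phi(|\psi\>\<\phi|^{\otimes n})\|_1$. We bound $b$ in two ways.

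First, since both channels are $p$-scrambling,
\begin{equation}\label{eq:far}
b(\psi,\phi)\le(1-p+pw)^n\le e^{-pnx/2}.
\end{equation}

Second, let $0<w<1$ and define $y>0$ by $\cosh2y=1/w$. After adjusting phases, there are orthonormal vectors $|0\>,|1\>$ with
\[
|\psi\>=\sqrt w\,(\cosh y\,|0\>-\sinh y\,|1\>),\qquad|\phi\>=\sqrt w\,(\cosh y\,|0\>+\sinh y\,|1\>).
\]
The function $G(u)=(\cos u\,|0\>+i\sin u\,|1\>)(\cos u\,\<0|-i\sin u\,\<1|)$ is entire. It is a pure state for real $u$, it has $\|G(u)\|_1=\cosh(2\operatorname{Im}u)$, and $G(iy)=w^{-1}|\psi\>\<\phi|$. Apply the three-lines theorem to $\Phi(G(u)^{\otimes n})$ on the strip $0\le\operatorname{Im}u\le2y$. Since $\cosh4y\le\cosh^42y=w^{-4}$, we get $w^{-n}b(\psi,\phi)\le\epsilon^{1/2}w^{-2n}$. Thus
\begin{equation}\label{eq:near}
b(\psi,\phi)\le\epsilon^{1/2}(1-x)^{-n/2}\le\epsilon^{1/2}e^{nx}\qquad\text{for }0\le x\le1/2 .
\end{equation}

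Let $t=\frac13\ln(1/\epsilon)\le n/3$. Using~\eqref{eq:near} when $nx\le t$, and~\eqref{eq:far} otherwise, we find in both cases
\[
b(\psi,\phi)\le\epsilon^{p/12}e^{-pnx/4}.
\]

Now let $\omega$ be any state of $AQ^n$. The canonical purification $|\Psi\>$ of $(\id_A\otimes\Pi_n)(\omega)$ is symmetric in the $n$ pairs $QQ'$. It can therefore be written as
\[
|\Psi\>=D[n]\int|f_\psi\>_{AA'}\otimes|\psi\>^{\otimes n}d\psi,\qquad D[n]\int\|f_\psi\|^2d\psi=1 .
\]
Using $2\|f_\psi\|\|f_\phi\|\le\|f_\psi\|^2+\|f_\phi\|^2$, we obtain
\begin{align*}
\|(\id\otimes\Phi)(\Psi)\|_1&\le\epsilon^{p/12}D[n]^2\iint\|f_\psi\|\,\|f_\phi\|\,e^{-pnx/4}\,d\psi\,d\phi\\
&\le\epsilon^{p/12}D[n]\int_0^\infty(D-1)x^{D-2}e^{-pnx/4}dx\le\epsilon^{p/12}\Big(\frac{4(n+D)}{pn}\Big)^{D-1}.
\end{align*}
The diamond norm of a Hermitian map is attained on states. Tracing out $A'$, we conclude that the post-processing $\mT_n\circ\Pi_n$ achieves the stated bound.
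\end{proof}

\begin{proposition}\label{prop:uniform}
For any two channels $\mN$ and $\mN'$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\mN$ is uniformly many-copy degradable into $\mN'$;
\item $\mN$ is degradable up to a permutation into $\mN'_a$, for every $0<a<1$.
\end{enumerate}
If $\mN'$ is scrambling, they hold if and only if $\mN$ is degradable up to a permutation into $\mN'$ itself.
\end{proposition}

\begin{proof}
By~\eqref{eq:refill}, $\epsilon_n(\mN,\mN')\le\delta_n(\mN,\mN'_a)+2d_S^2(1-a)$, so (ii) implies (i).

Assume (i). Converting the outputs that were not erased shows that $\epsilon_n(\mN_a,\mN'_a)\to0$. Both erased channels are scrambling, so $\delta_n(\mN_a,\mN'_a)\to0$ by Lemma~\ref{lemma:definetti}. Since $\mN$ is degradable into $\mN_a$, point (ii) follows.

If $\mN'$ is $p$-scrambling, so is $\mN'_a$, with the same $p$ for every $a$. For $a$ close to one, point (ii), Lemma~\ref{lemma:definetti} and~\eqref{eq:refill} give
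\[
\limsup_n\delta_n(\mN,\mN')\le\limsup_n\delta_n(\mN'_a,\mN')\le2\,(8/p)^{d_Q^2}\big[2d_S^2(1-a)\big]^{p/12}.
\]
The right-hand side vanishes as $a\to1$. The converse follows from $\epsilon_n\le\delta_n$.
\end{proof}

\begin{corollary}\label{coro:faithful}
Let $\mN'$ be faithful and $\mN$ arbitrary. Then the conditions of Proposition~\ref{prop:main} hold if and only if $\mN$ is degradable up to a permutation into $\mN'$. If they hold and $\mN$ is also faithful, then $\delta_n(\mN,\mN')=O(n^{-c})$ for some $c>0$ depending on the channels.
\end{corollary}

\begin{proof}
Degradability up to a permutation implies many-copy degradability. For the converse, by Proposition~\ref{prop:uniform} and~\eqref{eq:refill}, it suffices to show that $\epsilon_n(\mN,\mN'_a)\to0$ for each $0<a<1$.

Choose $\mu>0$ such that $\mN(\one/d_Q)\ge\mu\one$ and $\mN'(\rho)\ge\mu\one$ for all states $\rho$. Choose $\eta>0$ such that $a(1+\eta/\mu)\le1-\eta$. Given $\rho$, let $\mL$ be a morphism at $\rho'=(1-\eta)\rho+\eta\one/d_Q$, as in point (ii) of Proposition~\ref{prop:main}. By~\eqref{eq:morphism}, $\|\mL^*(Y)\|_\infty\le(\eta\mu)^{-1/2}\|Y\|_\infty$. Since $(1-\eta)\mN(\rho)\le\mN(\rho')$ and $\mN'(\rho')\le(1+\eta/\mu)\mN'(\rho)$, we also have
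\[
a\Tr\big[\mN(\rho)\,\mL^*(Y)^\dag\mL^*(Y)\big]\le\Tr\big[\mN'(\rho)\,Y^\dag Y\big].
\]
Let $Z$ be an operator on $\sH_S\oplus\mathbb{C}$ with upper left block $Y$. Put $z=\Tr[\mN'_a(\rho)Z]$ and $Y_0=Y-\Tr[\mN'(\rho)Y]\one$. Then $(\mL_a)^*(Z)=z\one+a\mL^*(Y_0)$. The second moment of this operator in the state $\mN(\rho)$ is therefore at most
\[
|z|^2+a\Tr[\mN'(\rho)Y_0^\dag Y_0]\le\Tr[\mN'_a(\rho)Z^\dag Z].
\]
So $\mL_a$ is a second-order morphism of $\mN$ at $\rho$, bounded independently of $\rho$, and $\mL_a\circ\mN=\mN'_a$. For the pair $(\mN,\mN'_a)$, a single set $\mK_\lambda$ thus contains all states, and Lemma~\ref{lemma:protocol} gives $\epsilon_n(\mN,\mN'_a)\to0$.

If $\mN$ is faithful too, then~\eqref{eq:morphism} bounds the morphisms directly. Hence $\epsilon_n(\mN,\mN')=O(n^{-1/4})$, and Lemma~\ref{lemma:definetti} applies to the pair $(\mN,\mN')$.
\end{proof}

\subsection{The classical case}\label{sec:classical}

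Consider classical channels $W(y|x)$ and $V(z|x)$. Their outputs commute, so $\gamma^s$ depends on $s$ only through the factor $1/(1+s)$. By~\eqref{eq:traceless} and~\eqref{eq:bkm}, point (i) of Proposition~\ref{prop:main} and the less noisy condition are then both equivalent to
\begin{equation}\label{eq:chi}
\sum_z\frac{(Vv)_z^2}{(Vm)_z}\le\sum_y\frac{(Wv)_y^2}{(Wm)_y}\qquad\text{for all $v,m\in\mathbb{R}^{\set{X}}$ with $m>0$.}
\end{equation}
By monotone convergence, \eqref{eq:chi} extends to $m\ge0$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Proposition~\ref{prop:main} and Corollary~\ref{coro:faithful} now read as follows.

\begin{corollary}\label{coro:classical}
A classical channel $W$ is less noisy than a classical channel $V$ if and only if it is many-copy degradable into $V$. If $V$ has no zero entries, this holds if and only if $W$ is degradable up to a permutation into $V$.
\end{corollary}

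When $V$ has zero entries, a single output letter can stand out even after shuffling, and such a letter has to be simulated on its own. For $B\subseteq\set{X}$, let $\set{Y}_B$ and $\set{Z}_B$ be the sets of outputs of $W$ and $V$ that are possible for some input in $B$. For $b\in\set{X}$, let $W^b$ be the channel obtained from $W$ by merging $\set{Y}_{\{b\}}$ into one letter. Define $V^b$ in the same way.

\begin{theorem}\label{thm:classical}
For any two classical channels $W$ and $V$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $W$ is less noisy than $V$, and $W^b$ is degradable into $V^b$ for every $b\in\set{X}$;
\item $W$ is uniformly many-copy degradable into $V$;
\item $W$ is degradable up to a permutation into $V_a$, for every $0<a<1$.
\end{enumerate}
If any two inputs of $V$ share a possible output, they hold if and only if $W$ is degradable up to a permutation into $V$ itself.
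\end{theorem}

\begin{proof}
The equivalence of (ii) and (iii), and the last sentence, follow from Proposition~\ref{prop:uniform} and Remark~\ref{rem:scrambling}.

Assume (ii) and (iii). Then $W$ is less noisy than $V$, by Corollary~\ref{coro:classical}. Fix $b$, and suppose we are given the output of $W^b$ on an unknown input $x$. If it is a letter $y\notin\set{Y}_{\{b\}}$, shuffle it with $n-1$ fresh samples of $W(\cdot|b)$. If it is the merged letter, take $n$ fresh samples instead.

The result is within $O(n^{-1/2})$ of the shuffled output of $W^{\otimes n}$ on $(x,b,\dots,b)$. Indeed, a letter $y\in\set{Y}_{\{b\}}$ shuffled with $n-1$ samples has likelihood ratio $\#\{j:y_j=y\}/(nW(y|b))$ with respect to $n$ samples, and this ratio has variance $O(1/n)$.

Now apply the post-processing given by (iii). Report the first unerased letter outside $\set{Z}_{\{b\}}$, or the merged letter if there is none. As $n\to\infty$ and then $a\to1$, the report has limiting distribution $V^b(\cdot|x)$. The set of degrading channels is compact, so (i) follows.

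Conversely, assume (i), and fix a small $\eta>0$. We describe a protocol whose error is $O(\eta)$ for large $n$, uniformly in the input distribution $P$.

\emph{Reduction to Poisson counts.} Put $m=(1-2\eta)nP$. Except with vanishing probability, $n$ samples of $WP$ suffice to produce independent Poisson variables $N_y$ and $N'_y$ with means $(Wm)_y$ and $\eta(Wm)_y$. It is enough to turn these into independent Poisson counts with means $(Vm)_z$. Listed in random order, such counts form a Poisson number of samples of $VP$, and cloning brings that number to $n$ with error $O(\eta)$.

\emph{Separation of scales.} Take thresholds $1=t_0<t_1<\dots<t_L$, with $L=\lceil|\set{X}|/\eta\rceil$, and choose $j\in\{0,\dots,L-1\}$ uniformly at random. With probability at least $1-\eta$, no $m_x$ lies in the interval $(t,t')=(t_j,t_{j+1})$. We show that the error is then $o(1)$, where $o(1)$ refers to $t'\to\infty$ with $t$ and $\eta$ fixed, uniformly in $m$. The thresholds can then be chosen one after the other, independently of $n$, so that this error is at most $\eta$.

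For large $n$, the set $B'=\{x:m_x\ge t'\}$ is nonempty. The means $(Wm)_y$ are at least a constant times $t'$ on $\set{Y}_{B'}$, and at most $|\set{X}|t$ elsewhere. Comparing each $N'_y$ with $\sqrt{t'}$ therefore identifies $\set{Y}_{B'}$ with probability $1-o(1)$. This also identifies
\[
B=\{x:\set{Y}_{\{x\}}\subseteq\set{Y}_{B'}\}\supseteq B' .
\]
Clearly $\set{Y}_B=\set{Y}_{B'}$. We also have $\set{Z}_B=\set{Z}_{B'}$: in~\eqref{eq:chi}, take the indicator of $B'$ in place of $m$ and let $v$ be the indicator of some $x\in B$, so that the right-hand side is finite.

\emph{Rare outputs.} Pick $b\in B$, and let $T$ degrade $W^b$ into $V^b$. By considering the inputs in $B$, we see that $T$ never sends a letter of $\set{Y}_B$ outside $\set{Z}_B$. Apply $T$ independently to each of the letters counted by $N_y$, for $y\notin\set{Y}_B$, and keep the results that lie outside $\set{Z}_B$. This gives exactly the required Poisson counts for $z\notin\set{Z}_B$.

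\emph{Frequent outputs.} Let $\bar m$ be the restriction of $m$ to $B$. On $\set{Y}_B$ and $\set{Z}_B$, the entries of $W\bar m$ and $V\bar m$ tend to infinity with $t'$. They differ from those of $Wm$ and $Vm$ by at most $|\set{X}|t$. Choose a strictly positive $\hat m\in\mathbb{R}^B$ that minimizes, to within one, the quantity
\[
\sum_{y\in\set{Y}_B}\Big(\sqrt{N'_y/\eta}-\sqrt{(W\hat m)_y}\Big)^2 .
\]
Its value at $\bar m$ has bounded expectation. Hence $\sqrt{W\hat m}-\sqrt{W\bar m}$ is bounded in probability, where operations on vectors are entrywise. So is the vector $h=W(\bar m-\hat m)/\sqrt{W\hat m}\in\mathbb{R}^{\set{Y}_B}$.

By~\eqref{eq:chi} at $\hat m$, there is a contraction $C:\mathbb{R}^{\set{Y}_B}\to\mathbb{R}^{\set{Z}_B}$, depending only on $\hat m$, such that
\[
C\big(Wv/\sqrt{W\hat m}\big)=Vv/\sqrt{V\hat m}\qquad\text{for all }v\in\mathbb{R}^B.
\]
In particular $Ch=V(\bar m-\hat m)/\sqrt{V\hat m}$ is bounded in probability. It follows that $W\hat m/Wm\to1$ on $\set{Y}_B$ and $V\hat m/Vm\to1$ on $\set{Z}_B$, in probability.

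Consider a Poisson variable of mean $\mu\to\infty$, plus an independent uniform variable on $(-\frac12,\frac12)$. By the local limit theorem, the sum approaches the normal law of mean and variance $\mu$ in total variation. Add such uniform variables to $N_y$, $y\in\set{Y}_B$, and call the result $\tilde N$. Conditionally on $N'$, outside an event of probability $o(1)$, the vector $u=(\tilde N-W\hat m)/\sqrt{W\hat m}$ is within $o(1)$ of a normal vector with mean $h$ and identity covariance.

Let $g$ be an independent standard normal vector, and put $u'=Cu+(\one-CC^T)^{1/2}g$. Then $u'$ is within $o(1)$ of a normal vector with mean $Ch$ and identity covariance. Rounding $V\hat m+\sqrt{V\hat m}\,u'$ to the nearest nonnegative integers gives the required counts on $\set{Z}_B$, with error $o(1)$. Given $N'$, these are independent of the rare counts, because they use different entries of $N$. This proves (ii).
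\end{proof}

\begin{remark}
The second condition in point (i) is not redundant. Take a less noisy pair that is not degradable, and add to both channels a new input $b$ with its own new output letter. Eq.~\eqref{eq:chi} still holds, but now $W^b=W$ and $V^b=V$.
\end{remark}

\section{Second extension result: the fully quantum case}\label{sec:quantum}

For quantum channels, the entropic condition~\eqref{eq:bkm} controls only an average of the metrics $\gamma^s$. Hirche~\cite{Hirche} showed that domination in $\gamma^1$ with every ancilla implies the completely less noisy ordering. We need the opposite direction, and obtain it by using the ancilla to isolate one value of $s$.

\begin{lemma}\label{lemma:ancilla}
If $\mN$ is completely less noisy than $\mN'$, then point (i) of Proposition~\ref{prop:main} holds.
\end{lemma}

\begin{proof}
Fix a state $\rho>0$ and $X\in\op{L}(\sH_Q)$, and put $\sigma=\mN(\rho)$ and $\tau=\mN'(\rho)$. We must show that
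\[
\varphi(s)=\gamma^s_\sigma(\mN(X))-\gamma^s_\tau(\mN'(X))
\]
is nonnegative. This function is continuous, and $|\varphi(s)|=O(1/(1+s))$.

Take $k_1,\dots,k_m>0$ and real numbers $c_1,\dots,c_m$. On an ancilla with orthonormal basis $|*\>,|0\>,\dots,|m\>$, define
\[
\Lambda=|0\>\<0|+\sum_{j\ge1}k_j|j\>\<j|,\qquad|u\>=\sum_{j\ge1}|j\>,\qquad|c\>=\sum_{j\ge1}c_j|j\>.
\]
For small $t$, we apply~\eqref{eq:bkm} to $\id\otimes\mN$ and $\id\otimes\mN'$, at the positive definite operator
\[
(|*\>\<*|+\Lambda)\otimes\rho+t\big(|0\>\<c|\otimes X+|c\>\<0|\otimes X^\dag\big)
\]
and in the direction $(|u\>\<*|+|*\>\<u|)\otimes\rho$. With respect to $|*\>$ and its orthogonal complement, the operator is block diagonal and the direction is off-diagonal. The two off-diagonal blocks contribute equally to $\beta$. The left-hand side of~\eqref{eq:bkm} is therefore
\[
2\int_0^\infty\<Z,(\mathbf{M}_s+t\mathbf{B})^{-1}Z\>\,\frac{ds}{1+s},
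\]
where $Z=|u\>\otimes\sigma$, $\mathbf{M}_s=\bL_{\Lambda\otimes\sigma}+s\bR_\sigma$, and $\mathbf{B}$ is left multiplication by $|0\>\<c|\otimes\mN(X)+|c\>\<0|\otimes\mN(X)^\dag$.

Put $|w_s\>=(\Lambda+s)^{-1}|u\>$ and $r(s)=\<c|w_s\>=\sum_jc_j/(k_j+s)$. Then $\<0|w_s\>=0$, and
\[
\mathbf{M}_s^{-1}Z=|w_s\>\otimes\one,\qquad\mathbf{B}\mathbf{M}_s^{-1}Z=r(s)\,|0\>\otimes\mN(X).
\]
Expanding the inverse in powers of $t$, we find
\[
\<Z,(\mathbf{M}_s+t\mathbf{B})^{-1}Z\>=\<u|w_s\>+t^2r(s)^2\,\gamma^s_\sigma(\mN(X))+O\big(|t|^3(1+s)^{-4}\big),
\]
uniformly in $s$. The same formula holds for $\mN'$, with the same first term. Subtracting, dividing by $t^2$, and letting $t\to0$, we obtain
\[
\int_0^\infty r(s)^2\,\varphi(s)\,\frac{ds}{1+s}\ge0 .
\]
By the resolvent identity, the uniformly closed span of the functions $1/(k+s)$, $k>0$, is an algebra. By the Stone--Weierstrass theorem, it contains every continuous real function on $[0,\infty)$ that vanishes at infinity. The last inequality thus holds for all such functions $r$, and so $\varphi\ge0$.
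\end{proof}

\begin{theorem}\label{thm:quantum}
For any two quantum channels $\mN$ and $\mN'$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\mN$ is completely less noisy than $\mN'$, that is, $H(U|AR)\le H(U|AS)$ for every ancilla $A$ and every encoding of a random variable $U$ into states of $AQ$;
\item for every $A$, the channel $\id_A\otimes\mN$ is many-copy degradable into $\id_A\otimes\mN'$;
\item for every $A$ and every channel $\mE$ whose outputs are all positive definite on $\sH_A\otimes\sH_Q$, the channel $(\id_A\otimes\mN)\circ\mE$ is degradable up to a permutation into $(\id_A\otimes\mN')\circ\mE$.
\end{enumerate}
If $\mN'$ is faithful, they are also equivalent to:
\begin{enumerate}[label=\roman*),resume]
\item for every $A$ and every depolarizing channel $\mD=(1-q)\,\id_A+q\Tr[\cdot]\one/d_A$ with $0<q<1$, the channel $\mD\otimes\mN$ is degradable up to a permutation into $\mD\otimes\mN'$.
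\end{enumerate}
In (ii)--(iv), the post-processings act jointly on the ancillas and on the channel outputs.
\end{theorem}

\begin{proof}
If (i) holds, then $\id_A\otimes\mN$ is itself completely less noisy than $\id_A\otimes\mN'$. Lemma~\ref{lemma:ancilla} and Proposition~\ref{prop:main} give (ii).

Many-copy degradability is preserved when both channels are preceded by the same channel. The channel $(\id_A\otimes\mN')\circ\mE$ is faithful, and so is $\mD\otimes\mN'$ when $\mN'$ is. Hence (ii) implies (iii) and (iv), by Corollary~\ref{coro:faithful}.

Finally, by Proposition~\ref{prop:main}, points (iii) and (iv) imply the less noisy ordering for the pairs of channels that they mention. Letting $\mE$, or $\mD$, tend to the identity gives (i), by continuity of the entropy.
\end{proof}

\begin{remark}
The ancilla cannot be omitted. On a qubit, let $\mN(X)=(X+\Tr[X]\one)/3$ and $\mN'(X)=\mN(X)^T$. Both are faithful channels, and each is less noisy than the other. The only linear map $\mL$ with $\mN'=\mL\circ\mN$ is the transposition. For this map, Eq.~\eqref{eq:morphism} reads $\Tr[\tau YY^\dag]\le\Tr[\tau Y^\dag Y]$ with $\tau=\mN'(\rho)$, and this fails for some $Y$ unless $\tau=\one/2$. So $\mN$ is not many-copy degradable into $\mN'$.
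\end{remark}

\begin{remark}
In point (iv), the noise on the ancilla cannot be omitted either. A noiseless ancilla bit can mark one of the $n$ inputs, the others being fixed in advance, and the marked output can be found again after the permutation. Hence, for $d_A\ge2$,
\[
\delta_n(\id_A\otimes\mN,\id_A\otimes\mN')\ge\min_\mT\|\mT\circ\mN-\mN'\|_\diamond .
\]
At $q=0$, point (iv) thus becomes ordinary degradability, which is the ordering characterized by $H_{\min}$ in~\cite{Bus16}.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have given a converse to the data-processing inequality for the Shannon entropy and, with ancillas, for the von Neumann entropy. A decrease of the information measured by $H_{\min}$ certifies a post-processing of each single system~\cite{Bus16}. A decrease of the information measured by $H$ certifies an asymptotic post-processing of many identically prepared systems. With the amount of noise specified in Corollary~\ref{coro:classical} and Theorem~\ref{thm:quantum}, the preparation can be arbitrary, provided that the order of the systems is forgotten. This agrees with the thermodynamic reading of data processing suggested in~\cite{Bus16}, with $H$ as the entropy that governs macroscopic samples.

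Three questions are not settled here. We do not know whether the erasure in point (iii) of Theorem~\ref{thm:classical} can be removed for every classical channel $V$. We have no quantum analogue of the merged channels $W^b$, and hence no criterion for uniform conversion between general quantum channels when $\mN'$ is not faithful. Finally, we have not determined the optimal speed at which $\delta_n$ vanishes.

\appendix

\section{Conversion rates other than one}\label{app:rates}

Call $r>0$ \emph{achievable} if there are channels that map $\mN(\rho)^{\otimes n}$ to $\mN'(\rho)^{\otimes\lfloor rn\rfloor}$ with vanishing error, for each state $\rho$. Let $r^*$ be the supremum of the achievable rates, or zero if there is none.

Let $0<a,b<1$. Up to the erasure flags, which do not depend on $\rho$, $n$ copies of $\mN_a(\rho)$ amount to a binomial number of copies of $\mN(\rho)$. By the law of large numbers, $\mN_a$ is therefore many-copy degradable into $\mN'_b$ whenever $b/a<r^*$, and only if $b/a\le r^*$. On traceless operators, passing from $\mN$ to $\mN_a$ multiplies each metric by $a$. It also multiplies the mutual information $I(U;R)$ by $a$. Proposition~\ref{prop:main}, Eq.~\eqref{eq:traceless} and Corollary~\ref{coro:classical} then give the following.

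\begin{corollary}
For any two channels, $r^*$ is the supremum of the numbers $r\ge0$ such that
\[
\gamma^s_{\mN(\rho)}(\mN(X))\ge r\,\gamma^s_{\mN'(\rho)}(\mN'(X))
\]
for all states $\rho>0$, all traceless $X$, and all $s>0$. For classical channels, $r^*$ is the supremum of the numbers $r\ge0$ such that $I(U;Y)\ge r\,I(U;Z)$ for every encoding of a random variable $U$.
\end{corollary}

\end{document}
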